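\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}

\title{Ranking of the Defeated Arms in a Lotka--Volterra Decision-Making Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A competition produces a winner, but it also puts the losers in some order. Here, we determine this order for the bandit method of Niiyama \textit{et al.}, which represents each arm by a growing segment, in the limit of a small incremental parameter $b$. For rewards in $[0,1]$ with fixed means $\mu_1>\mu_j>0$, we prove that the rescaled final lengths of the defeated segments converge to independent stable variables of indices $1-\mu_j/\mu_1$. When the means are distinct, we obtain the asymptotic probability of every ranking of the defeated arms as an explicit constant times a power of $b$. When the defeated arms are identical and their number diverges, staying below $1/b$ by a polylogarithmic factor, their shares follow a Poisson--Dirichlet law. In the same range, the final lengths of $N$ arms with evenly spaced means are correctly sorted only beyond a sharp threshold, $\log(1/b)\sim N\log N$. For bounded rewards of either sign with fixed positive means, we find the limiting probability that a defeated segment is erased. These results describe what a single run retains about the arms that it rejects.
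\end{abstract}

\maketitle

\section{Introduction}

Competition for a shared resource is one of the simplest ways in which a physical or biological system can make a decision. The tug-of-war model \cite{Kim} uses this idea to solve the \textit{multi-armed bandit (MAB) problem}, in which a player looks for the most profitable of $N$ random sources of reward. Niiyama \textit{et al.} \cite{Niiyama} proposed a version in which each arm is a segment of a growing object. They showed that, for a small incremental parameter $b$, its average behavior is described by a \textit{competitive Lotka--Volterra (LV) equation}. In this description the inferior arms are defeated in the order of their mean rewards, identical arms keep identical shares, and a mean-field approximation gives an identification time proportional to $b^{-1}\log N$.

The method belongs to the family of linear reward--inaction schemes \cite{Narendra}, whose rigorous theory has concentrated on the winner. For two arms with binary rewards, Norman \cite{Norman} and Lamberton, Pag\`es, and Tarr\`es \cite{LPT} estimated the probability that the wrong arm wins. Lamberton and Pag\`es \cite{LP} showed that, with a constant step, the losing arm is played only finitely often, after which its probability is a random factor times an explicit product. Limits given by jump processes are known for penalized variants of the scheme \cite{LPpen,Gadat}. With three or more arms, the random factors of the losers decide a question that does not arise for two: \textit{which arm comes second?} To our knowledge, neither the law of these factors nor the ranking that they produce has been determined.

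Related limits occur in the theory of branching. A subcritical continuous-state branching process of finite variation converges after a deterministic rescaling, and the proportions of its families freeze at random values \cite{Grey,DL,FM}. Stable laws whose index is a ratio of two exponential rates are familiar from the Luria--Delbr\"uck model \cite{Mandelbrot}. We borrow both ideas. They do not apply directly, because the arms interact through the total length, and because a wrong ranking is a rare event that a limit in distribution cannot resolve.

In this study, we show that, for rewards in $[0,1]$, the defeated arms can be enclosed between independent branching processes, except on an event whose probability is smaller than every power of $b$. This holds for up to $1/[b\log^{20}(1/b)]$ arms. We deduce the law of the final lengths, the probability of each ranking, the shares of many identical arms, and the value of $b$ needed to sort evenly spaced arms. We also compute how often negative rewards erase a segment.

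\section{Model}

We recall the method of Ref.~\cite{Niiyama}. Arm $i$ yields independent rewards $x_i$ with law $\phi_i$ and mean $\mu_i$. Arm $1$ is the unique best arm, and we call the arms $j\ge2$ \textit{defeated}. Each arm has a segment of length $S_i$, initially $1$, and $S=\sum_iS_i$. For $0<b\le1/2$, a play consists of two steps.

\noindent{\bf (i) Selection}: Arm $i$ is drawn with probability $P_i=S_i/S$, and its reward $x$ is observed.

\noindent{\bf (ii) Growth}: Its length is replaced by
\begin{equation}
S_i+\frac{bx}{1-bx}\,S ,
\label{update}
\end{equation}
or by zero if this number is negative.

Except in Sec.~\ref{sec:neg} and Appendix~\ref{app:neg}, we assume that the rewards lie in $[0,1]$ and that
\begin{equation}
\mu_0\le\mu_j<\mu_1\quad(j\ge2),\qquad Nb\lambda^{20}\le1,\qquad \lambda\equiv\log(1/b),
\label{H}
\end{equation}
where $\mu_0>0$ is fixed. The power $20$ is not optimized. All limits are taken as $b\to0$, and $N$ and the laws $\phi_i$ may vary with $b$ unless they are said to be fixed. The letters $C$ and $c$, without subscripts, denote positive constants that depend only on the fixed parameters.

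The LV equation corresponds to the approximation $S_i\approx e^{\mu_it}$ after $t/b$ plays, in which every segment grows forever. Our objects are the true \textit{final lengths}
\begin{equation}
L_j=\lim_{\tau\to\infty}S_j(\tau)\in[1,\infty],
\end{equation}
where $\tau$ counts plays. A play of another arm multiplies $P_j$ by $1-bx$. Hence, from any state, the probability that the next play of arm $j$ is preceded by exactly $n$ other plays is at most $(1-b\mu_0)^nP_j$. Summing over $n$ gives
\begin{equation}
\Pr(\text{arm $j$ is ever played again})\le\frac{P_j}{b\mu_0}.
\label{never}
\end{equation}
A segment is therefore likely to stop growing once $P_j\ll b$. Since $S\to\infty$ almost surely, arm $1$ wins whenever $L_2,\dots,L_N$ are finite.

For $j\ge2$ we define
\begin{gather}
\Delta_j=\mu_1-\mu_j,\qquad \alpha_j=\frac{\Delta_j}{\mu_1},\qquad \psi_j(u)=\mu_1u-1+\E e^{-ux_j},\\
c_j=\exp\int_0^\infty\left[\frac{\Delta_j}{\psi_j(u)}-\frac{1+\alpha_ju}{u(1+u)}\right]\dd u,\qquad
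\ell_j=c_j^{1/\alpha_j}\,b^{-\mu_j/\Delta_j}.
\label{cj}
\end{gather}
The integrand is bounded near zero and is $O(u^{-2})$ at infinity. We write $\xi_j$ for independent positive stable variables with $\E e^{-\theta\xi_j}=\exp(-\theta^{\alpha_j})$.

\section{Results and Discussions}

We first state four results and then explain the mechanism behind them.

\begin{theorem}\label{t1}
Fix $N$ and the reward laws. With probability tending to one, $L_2,\dots,L_N$ are finite, and $(L_j/\ell_j)_{j\ge2}$ converges in distribution to $(\xi_j)_{j\ge2}$.
\end{theorem}

Thus the final lengths do not concentrate, however small $b$ is. The exponents can be understood heuristically as follows. The probability $P_j$ falls to $b$ at time $\lambda/\Delta_j$, when the length is $b^{-\mu_j/\Delta_j}$. Remaining in play for an additional time $t$ has probability of order $e^{-\Delta_jt}$ and multiplies the length by about $e^{\mu_1t}$. This produces a tail of index $\Delta_j/\mu_1$.

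Next, suppose that the means are distinct. A \textit{ranking} $\sigma$ is an ordered list of the defeated arms, and $\mathcal R_\sigma$ is the event that the final lengths increase strictly along the list. Call an arm an \textit{anchor} if its mean exceeds those of all arms listed before it. Cutting the list before each anchor divides it into blocks $(k;j_1,\dots,j_r)$, where $k$ is the anchor and $r\ge0$. In such a block, put
\begin{equation}
A_i=\alpha_{j_i}+\dots+\alpha_{j_r},\qquad
p_j=\left(\frac{\ell_j}{\ell_k}\right)^{\alpha_j}=c_j\,c_k^{-\Delta_j/\Delta_k}\,b^{\Delta_j/\Delta_k-1},
\end{equation}
with $A_1=0$ if $r=0$.

\begin{theorem}\label{t2}
Fix $N$ and reward laws with distinct means. For every ranking $\sigma$,
\begin{equation}
\Pr(\mathcal R_\sigma)\sim\prod_{\rm blocks}\left[\frac{\Gamma(1+A_1/\alpha_k)}{\Gamma(1+A_1)}
\prod_{i=1}^r\frac{\alpha_{j_i}\,p_{j_i}}{A_i\,\Gamma(1-\alpha_{j_i})}\right].
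\label{rank}
\end{equation}
\end{theorem}

For three arms with $\mu_1>\mu_2>\mu_3$, the wrong arm therefore comes second with probability
\begin{equation}
\Pr(L_3>L_2)\sim\frac{\sin\pi\alpha_3}{\pi\alpha_3}\,\Gamma\!\left(1+\frac{\Delta_3}{\Delta_2}\right)
c_3\,c_2^{-\Delta_3/\Delta_2}\;b^{(\mu_2-\mu_3)/(\mu_1-\mu_2)}.
\end{equation}
As another example, take the means $(0.6,0.5,0.4,0.3)$ of Fig.~4 in Ref.~\cite{Niiyama}, with rewards in $[0,1]$. Written from the longest segment to the shortest, the orders $243$, $324$, $423$, $342$, and $432$ have probabilities of order $b^{1/2}$, $b$, $b^2$, $b^3$, and $b^3$, respectively.

We now turn to identical defeated arms, the setting of the mean-field approximation. Let $W_j=L_j/\sum_{i\ge2}L_i$, with $W_j=0$ if the sum is infinite. When the sum is finite, $W_j$ is the limit of $P_j/(1-P_1)$, the share of arm $j$ in the error probability. The Poisson--Dirichlet law $\mathrm{PD}(\alpha,0)$ is obtained by ranking the points of a Poisson process on $(0,\infty)$ with intensity
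\begin{equation}
\Lambda_\alpha(\dd y)=\frac{\alpha\,y^{-1-\alpha}}{\Gamma(1-\alpha)}\,\dd y
\end{equation}
and dividing them by their sum. Its expected sum of squares is $1-\alpha$ \cite{PY}.

\begin{theorem}\label{t3}
Fix $\phi_1$ and a common law of mean $\mu_2$ for the defeated arms, and put $\alpha=1-\mu_2/\mu_1$. Let $N\to\infty$ subject to Eq.~\eqref{H}. Then the shares $W_j$, in decreasing order, converge in distribution to $\mathrm{PD}(\alpha,0)$ in the space of summable sequences. In particular,
\begin{equation}
\E\sum_{j\ge2}W_j^2\to\frac{\mu_2}{\mu_1}.
\label{overlap}
\end{equation}
\end{theorem}

Equal shares would give $1/(N-1)$ in Eq.~\eqref{overlap}. The shares are equal on average, but in each run a few arms carry most of the error probability. The same law describes the Gibbs weights in the frozen phase of the random energy model \cite{Derrida}.

Finally, we ask how small $b$ must be for all arms to be sorted.

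\begin{theorem}\label{t4}
Fix $0<R<\mu_1$ and $\eta\in(0,1)$. Let $\mu_j=\mu_1-R(j-1)/(N-1)$, with otherwise arbitrary reward laws on $[0,1]$, and let $N\to\infty$ subject to Eq.~\eqref{H}.
\begin{enumerate}
\item[(a)] If $\log(1/b)\ge(1+\eta)N\log N$, then $\Pr(L_1>L_2>\dots>L_N)\to1$.
\item[(b)] If $\log(1/b)\le(1-\eta)N\log N$, then $\Pr(L_1>L_2>\dots>L_N)\to0$.
\item[(c)] If $b=N^{-4}$, then after $N^4$ plays, $\Pr(S_1>S_2>\dots>S_N)\to1$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) show that, with $b=N^{-4}$, the method learns the complete ranking and later loses it. The threshold for keeping it is near $b=N^{-N}$.

\subsection{Hidden Branching Dynamics}

We let the plays occur at the times of a Poisson process of rate $1/b$, which does not change the final lengths. To do so, we take independent Poisson point processes $\Pi_i$ of triples $(t,y,x)$ with $t,y>0$ and intensity $\dd t\,\dd y\,\phi_i(\dd x)$. At a point of $\Pi_i$ with $y\le P_i(t-)/b$, arm $i$ is played with reward $x$.

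The arms interact only through $S$, which stays close to $s(t)=\sum_ie^{\mu_it}$. Put
\begin{equation}
T=\lambda^4,\qquad \epsilon=\lambda^{-5},\qquad a_\pm=e^{\pm2\epsilon},\qquad J=\{j\ge2:\Delta_j\ge1/\lambda\}.
\end{equation}
Let $Y_j^\pm$ start from $1$ and increase by $a_\pm bx\,s(t)$ at each point of $\Pi_j$ with
\begin{equation}
y\le\frac{a_\pm Y_j^\pm(t-)}{b\,s(t)}.
\end{equation}
On $[0,T]$ these processes have bounded jumps and linear jump rates, so they do not explode. Set $L_j^\pm=Y_j^\pm(T)$ and $\Psi_j^\pm(\theta)=-\log\E\exp(-\theta L_j^\pm)$. By construction $L_j^-\le L_j^+$, and the pairs $(L_j^-,L_j^+)$ are independent for different $j$.

\begin{lemma}\label{l1}
Under Eq.~\eqref{H}, for small $b$, the inequalities $L_j^-\le L_j\le L_j^+$ hold simultaneously for all $j\in J$ with probability at least $1-e^{-\lambda^2}$.
\end{lemma}

\begin{lemma}\label{l2}
Let $j\in J$, $m\ge1$, and $\theta>0$, and suppose that $t_*\equiv-\mu_1^{-1}\log(mb\theta)$ lies in $[0,T/2]$. Put $\rho(t)=s(t)e^{-\mu_1t}/m$ and
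\begin{equation}
\mathcal E=\frac{e^{-\Delta_jt_*}}{\Delta_j}+\int_0^\infty\left[\max\{\rho(t),1/\rho(t)\}-1\right]e^{-\Delta_j|t-t_*|}\,\dd t .
\label{err}
\end{equation}
Then $2\Delta_j/3\le c_j\le C$ and
\begin{equation}
\Psi_j^\pm(\theta)=\frac{c_j(mb\theta)^{\alpha_j}}{mb}\,\exp\left[O(\lambda^{-1}+\mathcal E)\right],
\label{laplace}
\end{equation}
with constants that depend only on $\mu_0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}. We take $m=1$ except in the proof of Theorem~\ref{t4}(b). The main term of Eq.~\eqref{laplace} is then $(\ell_j\theta)^{\alpha_j}$, and $\rho(t)-1=\sum_{i\ge2}e^{-\Delta_it}$. Replacing $\Delta_i$ by $\min(\Delta_i,\Delta_j/2)$ and integrating over the whole line gives
\begin{equation}
\mathcal E\le\frac5{\Delta_j}\sum_{i\ge2}(b\theta)^{\min(\alpha_i,\alpha_j/2)}\qquad(m=1).
\label{err1}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
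For fixed $N$ and fixed laws, $J$ contains every defeated arm when $b$ is small. Equations~\eqref{laplace} and \eqref{err1} give
\begin{equation}
\Psi_j^\pm(\theta)\sim(\ell_j\theta)^{\alpha_j}\quad\text{uniformly for }e^{-\lambda^3}\le b\theta\le b^{1/2}.
\label{fixed}
\end{equation}
Taking $\theta=z/\ell_j$ with $z$ fixed shows that both $L_j^-/\ell_j$ and $L_j^+/\ell_j$ converge in distribution to $\xi_j$. Independence and Lemma~\ref{l1} complete the proof.
\end{proof}

To pass from Laplace transforms to probabilities, we use two standard facts. Let $X\ge0$ and $\Psi(\theta)=-\log\E e^{-\theta X}$. First, Markov's inequality and $\min(z,1)\le2(1-e^{-z})$ give
\begin{equation}
\Pr(X\ge y)\le2\Psi(1/y),\qquad \Pr(X\le y)\le e^{1-\Psi(1/y)},\qquad \E[X;X\le y]\le2y\Psi(1/y).
\label{markov}
\end{equation}
Second, consider a sequence of such variables with $\Psi(\theta)\sim p\,\theta^\alpha$ for each $\theta>0$, where $p\to0$ and $0<\alpha<1$. Then
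\begin{equation}
\Pr(X>y)\sim p\,\Lambda_\alpha((y,\infty))=\frac{p\,y^{-\alpha}}{\Gamma(1-\alpha)}\qquad(y>0).
\label{tauber}
\end{equation}
Indeed, the monotone function $\Pr(X>y)/p$ has Laplace transform $(1-e^{-\Psi(\theta)})/(p\theta)\to\theta^{\alpha-1}$. The extended continuity theorem \cite[Sec.~XIII.1]{Feller} gives convergence of its integrals over bounded intervals, and monotonicity gives Eq.~\eqref{tauber}.

\subsection{Probability of a Ranking}

The exceptional probability in Lemma~\ref{l1} is smaller than every power of $b$, so the lemma also applies to wrong rankings.

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $k(j)$ be the anchor of the block containing $j$. Put $X_j=L_j/\ell_{k(j)}$ and $X_j^\pm=L_j^\pm/\ell_{k(j)}$. Let $p$ be the product of the $p_j$ over the arms that are not anchors. Let $\mathsf M$ be the product measure whose factor is the law of $\xi_k$ for an anchor $k$, and $\Lambda_{\alpha_j}$ for any other arm $j$. Lemma~\ref{l1}, independence, and Eqs.~\eqref{fixed} and \eqref{tauber} show that, for all $y_j>0$,
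\begin{equation}
p^{-1}\Pr(X_j>y_j\text{ for all }j)\to\mathsf M\Big(\prod_j(y_j,\infty)\Big).
\end{equation}
Hence $p^{-1}$ times the law of $(X_j)$ converges weakly to $\mathsf M$ on $(\delta,\infty]^{N-1}$ for each $\delta>0$, and no mass escapes to infinity.

Successive anchors $k,k'$ satisfy $\mu_{k'}>\mu_k$, so $\ell_{k'}/\ell_k\to\infty$. On any compact subset of $(0,\infty)^{N-1}$, the inequalities between different blocks therefore hold automatically for small $b$. The inequalities within the blocks define a set $B$ whose boundary is $\mathsf M$-null. Thus
\begin{equation}
p^{-1}\Pr(\mathcal R_\sigma,\ \min_jX_j>\delta)\to\mathsf M\big(B\cap(\delta,\infty)^{N-1}\big).
\label{bulk}
\end{equation}

It remains to treat $\min_jX_j\le\delta$. On $\mathcal R_\sigma$ the minimum is attained at an anchor. Outside the exceptional event of Lemma~\ref{l1}, some anchor then has $X_k^-\le\delta$, and every arm that is not an anchor has $X_j^+>X_{k(j)}^-$. Let $K=2/\min_j\alpha_j$. By Eqs.~\eqref{fixed} and \eqref{markov}, for $\lambda^{-K}\le y\le1$,
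\begin{equation}
\Pr(X_j^+\ge y)\le4p_jy^{-\alpha_j},\qquad \Pr(X_k^-\le y)\le\exp(1-y^{-\alpha_k}/2).
\label{tails}
\end{equation}
In particular, the event that some anchor has $X_k^-\le\lambda^{-K}$ has probability $o(p)$. Off this event, and conditionally on the anchors, the required inequalities for the other arms have probability at most $Cp\prod_k\max(1,1/X_k^-)^N$. By Eq.~\eqref{tails}, this product, restricted to $\min_kX_k^->\lambda^{-K}$, has a bounded second moment. The Cauchy--Schwarz inequality gives
\begin{equation}
\limsup_{b\to0}p^{-1}\Pr(\mathcal R_\sigma,\ \min_jX_j\le\delta)\le C\Pr(\min_k\xi_k\le\delta)^{1/2}.
\end{equation}
Letting $\delta\to0$ here and in Eq.~\eqref{bulk}, we obtain $\Pr(\mathcal R_\sigma)\sim p\,\mathsf M(B)$.

The quantity $\mathsf M(B)$ factorizes over the blocks. Integrating from the largest variable downward, we have
\begin{equation}
\int_{\xi_k<y_1<\dots<y_r}\prod_{i=1}^r\Lambda_{\alpha_{j_i}}(\dd y_i)=\xi_k^{-A_1}\prod_{i=1}^r\frac{\alpha_{j_i}}{A_i\Gamma(1-\alpha_{j_i})}.
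\end{equation}
Finally, for $A>0$,
\begin{equation}
\E\xi_k^{-A}=\frac1{\Gamma(A)}\int_0^\infty\theta^{A-1}e^{-\theta^{\alpha_k}}\dd\theta=\frac{\Gamma(1+A/\alpha_k)}{\Gamma(1+A)} .
\end{equation}
This yields Eq.~\eqref{rank}.
\end{proof}

\subsection{Broken Symmetry among Identical Arms}

\begin{proof}[Proof of Theorem~\ref{t3}]
Put $n=N-1$, $\ell=n^{1/\alpha}\ell_2$, $X_j=L_j/\ell$, and $X_j^\pm=L_j^\pm/\ell$. For $\theta=z/\ell$ with $z$ fixed, we have $(b\theta)^\alpha=z^\alpha b/(nc_2)$. Hence $t_*=O(\lambda)$, and Eq.~\eqref{err1} gives $\mathcal E=O(\sqrt{nb})\to0$. Therefore
\begin{equation}
-\log\E e^{-zX_j^\pm}\sim z^\alpha/n .
\label{array}
\end{equation}
By Eq.~\eqref{tauber}, the independent and identically distributed points $X_j^-$ converge on each $(\delta,\infty)$ to a Poisson process of intensity $\Lambda_\alpha$. By Eq.~\eqref{markov}, the points not exceeding $\delta$ have expected sum at most $[2+o(1)]\delta^{1-\alpha}$. Thus the ranked $X_j^-$ converge to the ranked Poisson points in the space of summable sequences.

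By Eq.~\eqref{array}, the sums $\Sigma^\pm=\sum_jX_j^\pm$ have the same stable limit. Since $\Sigma^-\le\Sigma^+$ and $\E(e^{-\Sigma^-}-e^{-\Sigma^+})\to0$, their difference tends to zero in probability. Lemma~\ref{l1} then gives $\sum_j|X_j-X_j^-|\to0$ in probability. Ranking does not increase this distance, and division by the sum is continuous at every nonzero summable sequence with nonnegative terms. This proves the convergence. Equation~\eqref{overlap} follows because the sum of squared shares is bounded and continuous.
\end{proof}

\subsection{Efficiency of Sorting}

In this subsection $h=R/(N-1)$, so that $\Delta_j=(j-1)h$. Theorem~\ref{t2} suggests that arms $j$ and $j+1$ are interchanged with probability roughly $b^{1/(j-1)}$. We need bounds of this kind that are uniform in $N$.

\begin{proof}[Proof of Theorem~\ref{t4}]
(a) For large $N$, all defeated arms belong to $J$. Let $2\le j<N$ and $\omega=N/(j-1)\ge1$. Then $1/\Delta_j\le C\omega$ and $b^{1/(j-1)}\le N^{-(1+\eta)\omega}$.

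Take $\theta=z^{1/\alpha_j}/\ell_j$ with $1\le z\le\lambda^2$. We have $(b\theta)^{\alpha_j}=zb/c_j\in[b/C,b^{1/2}]$, and so $0\le t_*\le C\lambda^2$. For both arms $j$ and $j+1$, Eq.~\eqref{err1} gives
\begin{equation}
\mathcal E\le C\omega\sum_{i\ge2}\left[b^{(i-1)/(2j-2)}+b^{1/4}\right]\le C\omega\left(N^{-\omega/2}+Nb^{1/4}\right),
\end{equation}
which tends to zero uniformly in $j$ and $z$. Since $\alpha_{j+1}/\alpha_j=j/(j-1)\le2$, Lemma~\ref{l2} gives
\begin{equation}
\Psi_j^-(\theta)\ge z/2,\qquad \Psi_{j+1}^+(\theta)\le2\pi_jz^2,\qquad
\pi_j\equiv c_{j+1}c_j^{-j/(j-1)}b^{1/(j-1)} .
\end{equation}
The bounds on $c_j$ imply $\pi_j\le C\omega^2N^{-(1+\eta)\omega}\le CN^{-1-\eta}$.

Put $G=(\ell_j/L_j^-)^{\alpha_j}$. By Eq.~\eqref{markov}, $\Pr(G\ge z)\le e^{1-z/2}$ for $1\le z\le\lambda^2$. Given a value $G\le\lambda^2$, the probability of $L_{j+1}^+\ge L_j^-$ is at most $4\pi_j\max(1,G)^2$. Consequently,
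\begin{equation}
\Pr(L_{j+1}^+\ge L_j^-)\le CN^{-1-\eta}+e^{1-\lambda^2/2}.
\end{equation}
Summing over $j$ and applying Lemma~\ref{l1} proves (a).

(b) Fix $\kappa$ with $\max(3/4,1-\eta)<\kappa<1$, and consider only arms $j<N$ with $\Delta_j\ge\kappa R$. These arms belong to $J$. They may stop growing while many better arms are still competing, which is why Lemma~\ref{l2} allows $m>1$.

The function $D(t)=\mu_1-\dot s(t)/s(t)$ is the mean of $0,h,\dots,R$ under weights $1,e^{-ht},\dots,e^{-Rt}$. It decreases from $R/2$ and is bounded by the mean $h/(e^{ht}-1)$ of the untruncated geometric law. Hence
\begin{equation}
0\le D(t)\le\min(R/2,1/t).
\label{D}
\end{equation}
Define $t_j$ by $e^{\mu_jt_j}=b\,s(t_j)$. The logarithmic derivative of $s(t)e^{-\mu_jt}$ lies in $[R/4,R]$, and $s(t)\ge e^{\mu_1t}$. Thus $t_j$ is unique and
\begin{equation}
R^{-1}\log(1/Nb)\le t_j\le\lambda/\Delta_j .
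\end{equation}
In particular $t_j\to\infty$, by Eq.~\eqref{H}.

Apply Lemma~\ref{l2} to arms $j$ and $j+1$ with $m=s(t_j)e^{-\mu_1t_j}$ and $\theta=ze^{-\mu_jt_j}$, where $z>0$ is fixed. Then $mb=e^{-\Delta_jt_j}$, $t_*=t_j-\mu_1^{-1}\log z$, and $\rho(t)=\exp(-\int_{t_j}^tD)$. By Eq.~\eqref{D}, $\rho(t_j+y)\to1$ for each $y$, and $|\log\rho(t_j+y)|\le R|y|/2$. Since $\Delta_j\ge3R/4$, dominated convergence in Eq.~\eqref{err} gives $\mathcal E\to0$, uniformly in these $j$. Therefore
\begin{equation}
\Psi_j^+(\theta)\sim c_jz^{\alpha_j},\qquad \Psi_{j+1}^-(\theta)\sim c_{j+1}e^{-ht_j}z^{\alpha_{j+1}} .
\end{equation}
Here the indices stay in a compact subset of $(0,1)$, and the constants $c_j$ stay in a compact subset of $(0,\infty)$. It follows that, uniformly in $j$ for large $N$,
\begin{equation}
\Pr(L_j^+\le e^{\mu_jt_j})\ge c,\qquad \Pr(L_{j+1}^->e^{\mu_jt_j})\ge c\,e^{-ht_j}.
\label{lower}
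\end{equation}
To check this, take any sequence $j=j(N)$ and pass to a subsequence along which the indices, the constants, and $e^{-ht_j}$ converge. If $e^{-ht_j}\to0$, the second bound follows from Eq.~\eqref{tauber}. Otherwise it follows, as the first bound always does, from convergence to a stable law with support $[0,\infty)$.

Since $ht_j\le\lambda/[\kappa(N-1)]$, Eq.~\eqref{lower} gives
\begin{equation}
\Pr(L_{j+1}^->L_j^+)\ge N^{-(1-\eta)/\kappa+o(1)} .
\end{equation}
There are at least $cN$ disjoint pairs of this kind, and their events are independent. As $(1-\eta)/\kappa<1$, at least one occurs with probability tending to one. Lemma~\ref{l1} proves (b).

(c) We return to discrete time and put $\nu_i=\E[x_i/(1-bx_i)]\in[\mu_i,\mu_i+2b]$. By Eq.~\eqref{update}, each $S_i(\tau)/(1+b\nu_i)^\tau$ is a martingale. Stop them all when one leaves $[1-h/8,1+h/8]$. Before that, and for $\tau\le1/b$, we have $S_i\le C$ and $S\le CN$. Each increment is then at most $CNb$ in absolute value, and its conditional variance is at most $4b^2S_iS\le CNb^2$. By Freedman's inequality [Eq.~\eqref{freedman} below], stopping occurs by time $1/b$ with probability at most $2N\exp[-ch^2/(Nb)]\to0$. If it does not occur, then for large $N$,
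\begin{equation}
\frac{S_i(1/b)}{S_{i+1}(1/b)}\ge\frac{1-h/8}{1+h/8}\,e^{h/2}>1
\end{equation}
for every $i<N$.
\end{proof}

\subsection{Sensitivity to Negative Rewards}
\label{sec:neg}

When rewards can be negative, step (ii) may set a segment to zero, and that arm is never played again. A defeated arm can then end in two ways: it freezes at a positive length, or it is erased. Both remain likely as $b\to0$.

\begin{theorem}\label{t5}
Fix $N$ and reward laws on $[-1,1]$ with $\mu_1>\mu_i>0$ for all $i\ge2$. For a defeated arm $j$, let $V_n=\sum_{k=1}^n(\mu_1\chi_k-x^{(k)})$, where the $\chi_k$ are exponential variables of mean one, the $x^{(k)}$ have law $\phi_j$, and all are independent. The probability that segment $j$ is never erased tends to
\begin{equation}
q_j=\frac{\mu_1}{\mu_1-\mu_j}\exp\left[-\sum_{n=1}^\infty\frac{\Pr(V_n\le0)}{n}\right].
\label{q}
\end{equation}
If $\Pr(x_j<0)>0$, then $0<q_j<1$.
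\end{theorem}

The proof is given in Appendix~\ref{app:neg}. In particular, reducing $b$ does not protect even the second-best arm from being erased.

\section{Summary}

In this study, we determined what happens to the defeated arms in the method of Ref.~\cite{Niiyama} when $b$ is small. For rewards in $[0,1]$ and under Eq.~\eqref{H}, a comparison with independent branching processes gave stable limits for the final lengths, the probability of every ranking of a fixed set of arms with distinct means, and Poisson--Dirichlet shares for many identical arms. For evenly spaced means, the complete ranking is retained only when $\log(1/b)$ reaches about $N\log N$, although it is visible after $N^4$ plays with $b=N^{-4}$. A device that uses the segments to select a reserve option should therefore read them early.

For bounded rewards of either sign we found the probability of erasure, but not the law of the surviving lengths. The Gaussian rewards used in the simulations of Ref.~\cite{Niiyama} are unbounded and are not covered by our proofs.

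\appendix

\section{Derivation of the Branching Approximation}
\label{app:main}

We use Freedman's inequality, in discrete or continuous time \cite{Freedman,vdG}. If a martingale $M$ has jumps bounded by $K$ and predictable quadratic variation at most $V$, then
\begin{equation}
\Pr\left(\sup_t|M_t-M_0|\ge y\right)\le2\exp\left[-\frac{y^2}{2(V+Ky)}\right].
\label{freedman}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l1}]
We first show that, with probability at least $1-e^{-\lambda^3}$,
\begin{equation}
e^{-\epsilon}\le S(t)/s(t)\le e^{\epsilon}\qquad(0\le t\le T).
\label{good}
\end{equation}
Let $\nu_i=\E[x_i/(1-bx_i)]\in[\mu_i,\mu_i+2b]$, $\nu=\max_i\nu_i\le2$, and $\tilde s(t)=\sum_ie^{\nu_it}$. Each $e^{-\nu_it}S_i(t)$ is a martingale. Hence, for fixed $t'\le T+1$, so is
\begin{equation}
M_t=\frac1{\tilde s(t')}\sum_ie^{\nu_i(t'-t)}S_i(t)\qquad(t\le t'),
\end{equation}
and $M_0=1$. Let $\zeta$ be the first time at which $S>2\tilde s$. Stop $M$ at $\zeta$ or when it exceeds $2$. Its jumps are nonnegative and at most
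\begin{equation}
\frac{e^{\nu(t'-t)}\cdot2b\cdot2Ne^{\nu t}}{e^{\nu t'}}=4Nb .
\end{equation}
The conditional mean of the sum of its jumps is at most $2M_t\le4$ per unit time. Its predictable quadratic variation is therefore at most $16Nb(T+1)$. By Eqs.~\eqref{H} and \eqref{freedman}, it deviates from $1$ by $\epsilon/4$ with probability at most $2e^{-c\lambda^6}$.

Apply this bound to the $O(\lambda^9)$ multiples $t'$ of $\epsilon/8$ in $[0,T+1]$, and suppose that no such deviation occurs. For $t\le\min(\zeta,T)$, choose $t'\in[t,t+\epsilon/8]$. Then $S(t)/\tilde s(t)$ differs from $M_t$ by a factor in $[e^{-\epsilon/4},e^{\epsilon/4}]$, so it lies in $[e^{-2\epsilon/3},e^{2\epsilon/3}]$. This forces $\zeta>T$. Since $s\le\tilde s\le e^{2bT}s$ and $bT=o(\epsilon)$, Eq.~\eqref{good} follows.

Assume Eq.~\eqref{good}, and suppose that $Y_j^-\le S_j\le Y_j^+$ just before a point $(t,y,x)$ of $\Pi_j$ with $t\le T$. Using $1/(1-b)\le e^\epsilon$, we have
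\begin{equation}
\frac{a_-Y_j^-}{bs}\le\frac{S_j}{bS}\le\frac{a_+Y_j^+}{bs},\qquad
a_-bxs\le\frac{bx}{1-bx}S\le a_+bxs .
\end{equation}
Both the acceptance thresholds and the increments are thus ordered. Induction over the finitely many points accepted by $Y_j^+$ gives $L_j^-\le S_j(T)\le L_j^+$.

Finally, Eq.~\eqref{good} implies $P_j(T)\le e^{\epsilon-\mu_1T}S_j(T)$, and $\E S_j(T)=e^{\nu_jT}$. By Eq.~\eqref{never}, the probability that Eq.~\eqref{good} holds and that some arm in $J$ is played after time $T$ is at most
\begin{equation}
\frac{N}{b\mu_0}\,e^{\epsilon+2bT-T/\lambda}\le Cb^{-2}e^{-\lambda^3}.
\end{equation}
The two exceptional probabilities sum to less than $e^{-\lambda^2}$ for small $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
We write $a$ for $a_\pm$ and drop the index $j$ from $\Delta$, $\alpha$, and $\psi$. Put
\begin{equation}
g(u)=\frac{1-\E e^{-ux_j}}u=\E\int_0^{x_j}e^{-uz}\dd z,
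\end{equation}
so that $\psi(u)=u[\mu_1-g(u)]$. The integral representation gives $0\le g(u)\le\min(\mu_j,1/u)$ and $0\le-g'(u)\le\min(1/2,u^{-2})$. Consequently,
\begin{equation}
|g(\rho u)-g(u)|\le[\max(\rho,1/\rho)-1]\min(u,1/u)\qquad(\rho,u>0).
\label{glip}
\end{equation}
Let $w$ solve
\begin{equation}
-\dot w=a^2g\big(ab\,s(t)e^{w}\big),\qquad w(T)=\log\theta .
\label{ode}
\end{equation}
The jump rates of $Y_j^\pm$ show that $\exp[-e^{w(t)}Y_j^\pm(t)]$ has zero drift. It is a bounded martingale, and hence $\Psi_j^\pm(\theta)=e^{w(0)}$.

We compare Eq.~\eqref{ode} with the equation in which $a=1$ and $s(t)=me^{\mu_1t}$. The latter reduces to $\dot u=\psi(u)$, the flow that underlies Grey's martingale \cite{Grey,DL}. Define
\begin{equation}
\Phi(u)=u\exp\left\{-\int_0^u\left[\frac1z-\frac\Delta{\psi(z)}\right]\dd z\right\}.
\end{equation}
The integrand equals $[\mu_j-g(z)]/\{z[\mu_1-g(z)]\}$. Since $0\le\mu_j-g(z)\le z/2$, it lies between $0$ and $1/(2\Delta+z)$. Thus
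\begin{equation}
\frac{u}{1+u/(2\Delta)}\le\Phi(u)\le u .
\label{Phi}
\end{equation}
Moreover, $(\log\Phi)'=\Delta/\psi>0$, and Eq.~\eqref{cj} gives $\Phi(u)\sim c_ju^\alpha$ as $u\to\infty$.

Define $u_0$ and $w_0$ by
\begin{equation}
\Phi(u_0(t))=c_je^{\Delta(t-t_*)},\qquad u_0(t)=mb\,e^{\mu_1t+w_0(t)} .
\label{ref}
\end{equation}
Then $\dot u_0=\psi(u_0)$, $-\dot w_0=g(u_0)$, and $w_0(\infty)=\log\theta$. As $w_0$ is decreasing, $u_0(t)\ge e^{\mu_1(t-t_*)}$. Using $g(u)\le1/u$, we obtain
\begin{equation}
0\le w_0(t)-\log\theta\le\mu_1^{-1}e^{-\mu_1(t-t_*)} .
\label{terminal}
\end{equation}
In particular $1\le u_0(t_*)\le e^{1/\mu_1}$. Since $c_j=\Phi(u_0(t_*))$, Eq.~\eqref{Phi} gives the stated bounds on $c_j$. Since $\dot u_0\ge\Delta u_0$, we also have
\begin{equation}
u_0(t)\le Ce^{-\Delta(t_*-t)}\quad(t\le t_*),\qquad 1/u_0(t)\le e^{-\Delta(t-t_*)}\quad(t\ge t_*).
\label{local}
\end{equation}

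The right side of Eq.~\eqref{ode} is nonincreasing in $w$, so the equation is contracting backward in time. Therefore
\begin{equation}
|w(0)-w_0(0)|\le|w_0(T)-\log\theta|+\int_0^T\big|a^2g(a\rho u_0)-g(u_0)\big|\,\dd t .
\end{equation}
By Eq.~\eqref{terminal} and $t_*\le T/2$, the first term is $O(e^{-\mu_1T/2})$. By Eq.~\eqref{glip}, replacing $a$ by $1$ changes the integral by $O(\epsilon T)=O(1/\lambda)$. By Eqs.~\eqref{glip} and \eqref{local}, the remaining integral is at most $C\mathcal E$.

Finally, Eqs.~\eqref{Phi}, \eqref{ref}, and \eqref{local} give
\begin{equation}
e^{w_0(0)}=\frac{u_0(0)}{mb}=\frac{c_j(mb\theta)^\alpha}{mb}\exp\left[O\!\left(e^{-\Delta t_*}/\Delta\right)\right].
\end{equation}
This proves Eq.~\eqref{laplace}.
\end{proof}

\section{Derivation of the Erasure Probability}
\label{app:neg}

We prove Theorem~\ref{t5} in three steps.

\medskip\noindent{\bf (i) The limiting process.}
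Let $\hat Z$ start from $z>0$ and decay according to $\dd\hat Z/\dd t=-\mu_1\hat Z$. At each point $(t,y,x)$ of $\Pi_j$ with $y\le\hat Z(t-)$, let it jump to $\max(\hat Z+x,0)$. Denote by $q(z)$ the probability that it never reaches zero.

Between jumps, the decrease of $\hat Z$ is $\mu_1$ times its integrated jump rate. The decrease before the $k$-th jump is therefore $\mu_1\chi_k$, and there is no further jump if this number exceeds the current value. Consider the $2n+1$ summands
\begin{equation}
\mu_1\chi_1,\ -x^{(1)},\ \dots,\ \mu_1\chi_n,\ -x^{(n)},\ \mu_1\chi_{n+1}.
\end{equation}
The process survives with exactly $n$ jumps when the last partial sum is the first to reach $z$. The tail of $\mu_1\chi_{n+1}$ is $\mu_1$ times its density. Hence this probability is $\mu_1$ times the density at $z$ of the last partial sum, on the event that it exceeds all earlier ones.

Reversing the summands preserves their joint law and turns this event into $\{V_1,\dots,V_n>0\}$. Summing over $n$, we obtain
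\begin{equation}
q(z)=\int_{[0,z]}e^{-(z-v)/\mu_1}U(\dd v),\qquad U=\sum_{n\ge0}\Pr(V_n\in\cdot\,,\ V_1,\dots,V_n>0).
\end{equation}
The identity holds first for almost every $z$, and then for every $z>0$ by continuity. The left side is continuous by conditioning on $\chi_1$, and the right side because $U$ has no atom except at zero.

The walk $V_n$ is nonarithmetic and has drift $\Delta_j>0$. Let $n_+$ be the first $n$ with $V_n>0$, and put $H=V_{n_+}$. We use two classical facts \cite[Secs.~XII.2 and XII.7]{Feller}: $U$ is the renewal measure of $H$, and $\E n_+=\exp[\sum_n\Pr(V_n\le0)/n]$. The key renewal theorem and Wald's identity now give
\begin{equation}
\lim_{z\to\infty}q(z)=\frac{\mu_1}{\E H}=\frac{\mu_1}{\Delta_j\E n_+}=q_j>0 .
\label{qlim}
\end{equation}
By the lack of memory of the exponential law,
\begin{equation}
\E H=\mu_1+\E\max(V_{n_+-1}-x^{(n_+)},0).
\end{equation}
The last term is positive if $\Pr(x_j<0)>0$, as the event $x^{(1)}<0$ shows. In that case $q_j<1$.

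\medskip\noindent{\bf (ii) Descent to the scale $b$.}
We keep the Poisson construction. Setting a negative length to zero amounts to replacing the reward $x$ of arm $i$ by $\tilde x=\max\{x,-P_i/[b(1-P_i)]\}$. We have $x\le\tilde x\le x+1$ and $|\tilde x|\le1$, with $\tilde x=x$ unless $P_i<b$. In particular, Eq.~\eqref{never} remains valid with $\mu_0=\min_i\mu_i$.

Put $Q=1-P_1$ and $\Delta_{\min}=\min_{i\ge2}\Delta_i$. The drift of $Q$ is at most $-\Delta_{\min}Q(1-Q)+Nb$, and its martingale part has variance at most $b\lambda^2$ at time $\lambda^2$. By Doob's inequality, with probability tending to one,
\begin{equation}
Q(t_2)-Q(t_1)\le-\Delta_{\min}\int_{t_1}^{t_2}Q(1-Q)\,\dd t+o(1)
\end{equation}
uniformly for $0\le t_1\le t_2\le\lambda^2$. It follows that $1-Q\ge1/(2N)$ throughout this interval and that $\int_0^{\lambda^2}Q\,\dd t\le C$. Thus $Q$ is $o(1)$ at some time before $\sqrt\lambda$, and it remains $o(1)$ on $[\sqrt\lambda,\lambda^2]$.

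Let $Z=P_j/b$, fix $K\ge4$, and let $t_K$ be the first time at which $Z\le K$. A play of another arm multiplies $Z$ by $1-b\tilde x$. Plays of arm $j$ occur at rate $Z$ and send $Z$ to $\max\{Z+x(1-bZ),0\}$. Before $t_K$, the process $\log Z$ therefore has bounded drift and bounded variance rate, and its drift is at most $-\Delta_j+O(Q+b)$. It starts from $\lambda-\log N$. Doob's inequality gives $\sqrt\lambda<t_K<\lambda^2/2$ with probability tending to one. For small $b$ we have $Z(t_K)\in[K-1,K]$, so the segment has not yet been erased.

\medskip\noindent{\bf (iii) Comparison.}
Start $\hat Z$ from $Z(t_K)$ at time $t_K$, using the same points of $\Pi_j$. Fix $\delta>0$. By the representation in step (i) and the positive drift of $V_n$, the number of jumps of $\hat Z$ and the integral $\int\hat Z\,\dd t$ are tight, uniformly over starting points in $[K-1,K]$. We can therefore choose a fixed $T_0$ such that $\hat Z$ enters $[0,\delta]$ within time $T_0$ with probability at least $1-\delta$.

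On $[t_K,t_K+T_0]$, consider the sum of $\log(1-b\tilde x)$ over the plays of the other arms. It has drift $-\mu_1+O(Q+b)$, and its martingale part has variance $O(b)$. It thus equals $-\mu_1(t-t_K)+o(1)$, uniformly in probability.

For $\delta'>0$, the probability that some point in this interval has $|y-\hat Z(t-)|\le\delta'$ is at most $2\delta'T_0$. Each jump has $|\hat Z(t-)+x|\le\delta'$ with probability at most $2\delta'/\mu_1$, because $\mu_1\chi_k$ has density at most $1/\mu_1$. Since $\delta'$ is arbitrary and the number of jumps is tight, induction over the jumps shows that, with probability tending to one, $Z$ and $\hat Z$ accept the same points, remain $o(1)$ apart, and are erased at the same jump if at all during this interval.

When $\hat Z$ enters $[0,\delta]$, each process has probability $O(\delta)$ that a further point is accepted. For $Z$ this is Eq.~\eqref{never}, and for $\hat Z$ it follows from step (i). Letting $\delta\to0$, we conclude that
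\begin{equation}
\Pr(\text{segment $j$ is never erased})-\E\left[q(Z(t_K));\,t_K<\infty\right]\to0 .
\end{equation}
Letting $K\to\infty$ and using Eq.~\eqref{qlim} proves Theorem~\ref{t5}. \qed

\end{document}
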